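# The Exact Power of Floating-Point Transformers: Logarithmic Precision Simulates Polynomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic open problem in the theory of transformers is to identify what one forward pass can compute when arithmetic is rounded after every operation. The familiar $\mathsf{TC}^0$ upper bounds for floating point assume that long sums are evaluated exactly. Li, Liu, Zhou and Ma (2024) removed this assumption, but left the resulting model unclassified as soon as it has logarithmic precision and an exponent.

We characterize the model exactly, at every precision from logarithmic to polynomial. Transformers of constant depth and polynomial width recognize precisely the languages that are $\mathsf{AC}^0$-reducible to following a path in a layered grid graph. Two exponent bits and a logarithmic significand attain this class, and polynomially many bits of both add nothing. The main step shows that a rounded sum of any precision reduces to composing nondecreasing maps on a set of only polynomial size.

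It follows that transformers of polynomial precision lie in $\mathsf{L}/\mathrm{poly}$, and that they can be quantized to logarithmic precision without changing any answer. We also prove, unconditionally, that a single rounded sum can require monotone formulas of size $n^{\Omega(\log n)}$.

## 1 Introduction

Circuit complexity has become a standard tool for describing what language models can do without a chain of thought. Its central finding is that a constant-depth transformer can be simulated by constant-depth threshold circuits, the class $\mathsf{TC}^0$. This was proved for logarithmic precision by Merrill and Sabharwal (2023) and for polynomial precision by Chiang (2025).

Both proofs add many numbers exactly and round once. A floating-point accumulator instead rounds after each addition, which destroys the associativity that the proofs use. This leaves the following question.

> **Question 1.** Which problems can a constant-depth transformer solve when every operation is rounded?

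Li et al. (2024) formalized this model. They placed it in $\mathsf{AC}^0$ at constant precision, and in $\mathsf{TC}^0$ for fixed-point numbers of logarithmic precision. They left open whether the latter bound survives the addition of even constantly many exponent bits.

At polynomial precision the uncertainty is greater. An accumulator then holds polynomially many bits and undergoes polynomially many nonlinear updates in sequence. These are the resources of a general polynomial-time computation, and we know of no published upper bound better than $\mathsf{P}/\mathrm{poly}$. Question 1 therefore contains a quantitative one.

> **Question 2.** How much serial computation does additional precision buy?

Our main result, Theorem 1, answers both questions.

- **Exact characterization.** The languages recognized are exactly those of constant-depth circuits with gates for reachability in layered grid graphs of out-degree at most one.
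- **Collapse of precision.** This class is the same for $O(\log n)$ bits as for $\mathrm{poly}(n)$ bits.

**Why Precision Collapses.** A long accumulator has exponentially many states. We show that its true state at each step belongs to a list of polynomial length, and that all these lists can be computed in advance in $\mathsf{NC}^1$. Rounded addition preserves order, so it acts on the sorted lists by nondecreasing maps. A short accumulator can carry out any such sequence of maps by working near a power of two, where the spacing of floating-point numbers changes.

**Remark 1 (Which Arithmetic?).** We use the arithmetic of Li et al.: sums run from left to right, overflow saturates, and ties are rounded toward zero. With $O(\log n)$ bits, the characterization holds for every fixed tie rule, including ties-to-even (Remark 2). Our proof for polynomial precision uses the stated tie rule.

### 1.1 Related Literature

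**Transformers and Circuit Complexity.** The closest work is Li et al. (2024). They observed that rounded addition preserves order, and used this to prove their $\mathsf{AC}^0$ bound. Chiang (2025) treats polynomial precision with exact sums. We use his approximation of the exponential and adapt his grouping of summands by exponent.

**Floating-Point Networks and Circuit Emulation.** Park, Park and Hwang (2026) use non-associativity to study which functions floating-point transformers can represent. Chakrabarti, Pitassi and Alman (2026) show that one additional bit can matter for one-layer transformers. Our collapse permits more layers and greater width, so it is consistent with their result. To turn circuits into networks, we replace each gate by an exact ReLU emulator, a technique developed systematically by Kratsios, Zvigelsky and Hart (2025). Our emulator for the grid gate is built from rounding errors.

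**Grid Graphs and Summation.** Allender, Barrington, Chakraborty, Datta and Roy (2009) studied the grid problem that appears here, and showed that it is $\mathsf{NC}^1$-hard and in logarithmic space. Kapre and DeHon (2007) reproduce sequential floating-point sums in parallel by iteratively correcting a guess. Goodrich and Eldawy (2016) compute faithfully rounded *exact* sums in parallel, which is a different problem.

## 2 Preliminaries

### 2.1 Floating-Point Arithmetic

For integers $p\ge1$ and $K\ge0$, let
$$
\mathbb G_{p,K}=\{m2^k:\ m,k\in\mathbb Z,\ |m|<2^p,\ 0\le k\le K\},\qquad \Omega=(2^p-1)2^K .
$$
An element is stored as a pair $(m,k)$ in binary. Let $\mathrm{fl}(x)$ be the element nearest to $x$, with ties resolved toward zero. The map $\mathrm{fl}$ is nondecreasing and fixes $\mathbb G_{p,K}$. For $y_1,\dots,y_n\in\mathbb G_{p,K}$, put
$$
r_0=0,\qquad r_t=\mathrm{fl}(r_{t-1}+y_t),\qquad \mathrm{sum}(y_1,\dots,y_n)=r_n. \tag{1}
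$$
The format of Li et al., with $e$ exponent bits and $2s$ significand bits, is the rescaling
$$
\mathbb F_{e,s}=\eta\,\mathbb G_{2s,\,2^e-1},\qquad \eta=2^{-s-2^{\max(0,e-1)}}.
$$

### 2.2 Transformers

A transformer of width $d$ maps the $i$-th bit of $x\in\{0,1\}^n$ to a vector $h_i\in\mathbb F_{e,s}^d$, the sum of a token embedding and a position encoding. Each block applies the two updates
$$
h_i\leftarrow h_i+W_O\sum_{j\le i}\frac{\exp\langle W_Qh_i,W_Kh_j\rangle}{\sum_{l\le i}\exp\langle W_Qh_i,W_Kh_l\rangle}\,W_Vh_j,
$$
$$
h_i\leftarrow h_i+\big(W_2\,\mathrm{ReLU}(W_1h_i+b_1)+b_2\big).
$$
The answer is the argmax of the softmax of a linear function of the final $h_n$.

All parameters lie in $\mathbb F_{e,s}$, and every scalar operation is correctly rounded. Every sum, including those inside inner products and matrix products, is evaluated as in (1). Division by zero is not permitted.

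Following Li et al., $\mathsf T[\mathrm{poly},s(n),e(n)]$ denotes the languages recognized with constantly many blocks, polynomial width, $O(s(n))$ significand bits and $O(e(n))$ exponent bits. The parameters may depend on $n$.

### 2.3 Circuits

Circuit classes are non-uniform, and we use the same names for classes of functions.

An instance of $\mathrm{1LGGR}$ is a directed graph on a square grid, together with a source and a target. Each vertex $(i,j)$ has at most one outgoing edge, which leads to $(i+1,j)$ or $(i,j+1)$. The question is whether the source reaches the target.

**Definition 1.** $\mathsf{Grid}$ is the class of languages recognized by circuits of constant depth and polynomial size with NOT gates, unbounded fan-in AND and OR gates, and $\mathrm{1LGGR}$ gates.

**Definition 2 (Composition Gate).** A *composition gate* receives the tables of nondecreasing maps $f_1,\dots,f_m$ from $\{0,\dots,w-1\}$ to itself, and a starting value $a$. It returns $f_m\circ\dots\circ f_1(a)$. A value $z$ is encoded by the truth values of $z\ge j$ for $1\le j<w$.

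A *composition circuit* has Boolean gates as in Definition 1, together with composition gates, which must always receive valid inputs. Its size counts gates and wires.

### 2.4 Notation

We write $[w]=\{0,\dots,w-1\}$ and $\lfloor x\rfloor_k=2^k\lfloor x/2^k\rfloor$. The indicator of a condition is $\mathbf 1[\cdot]$. The published results that we use are stated in Appendix D as (Q1)–(Q6).

## 3 Main Results

**Theorem 1 (Exact Power at Every Precision).**
$$
\mathsf T[\mathrm{poly},\log n,1]=\mathsf T[\mathrm{poly},\log n,\log n]=\mathsf T[\mathrm{poly},\mathrm{poly},\mathrm{poly}]=\mathsf{Grid}.
$$
*Moreover, every language in $\mathsf{Grid}$ is recognized with $e=2$ and $s=O(\log n)$.*

| Sums | Significand bits | Exponent bits | Power | Reference |
|---|---|---|---|---|
| Rounded once | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ | $\subseteq\mathsf{TC}^0$ | Chiang (2025) |
| Rounded at each step | $O(1)$ | $O(1)$ | $\subseteq\mathsf{AC}^0$ | Li et al. (2024) |
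| Rounded at each step | $O(\log n)$ | $0$ | $\subseteq\mathsf{TC}^0$ | Li et al. (2024) |
| Rounded at each step | $O(\log n)$ | $2$ | $=\mathsf{Grid}$ | Theorem 1 |
| Rounded at each step | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ | $=\mathsf{Grid}$ | Theorem 1 |

*Table 1: Transformers of constant depth and polynomial width.*

Theorem 1 rests on our second result, which classifies the operation (1) itself.

**Theorem 2 (Rounded Summation Is Monotone Composition).**

1. *Given $p$ in unary, $K$ in binary, and $y_1,\dots,y_n\in\mathbb G_{p,K}$, the value $\mathrm{sum}(y_1,\dots,y_n)$ is computed by one composition gate with $\mathsf{NC}^1$ preprocessing and postprocessing. It is also computable in logarithmic space.*
2. *Let $K\ge3$, $2\le w\le2^{p-2}$ and $m\ge1$. There are weights $\omega_1,\dots,\omega_N\in\mathbb G_{p,K}$, with $N=O(mw)$, that depend only on $m,w,p$ and have the following property. From nondecreasing maps $f_1,\dots,f_m:[w]\to[w]$ and $a\in[w]$, one can compute in $\mathsf{AC}^0$ bits $\xi_1,\dots,\xi_N$ such that*
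$$
\mathrm{sum}(\omega_1\xi_1,\dots,\omega_N\xi_N)=8\,f_m\circ\dots\circ f_1(a).
$$

The algorithm in part 1 does not have enough space to store the accumulator, yet it reproduces every bit of the result.

## 4 Applications

We give three consequences. Their proofs are in Appendix C.

### 4.1 Circuit Complexity and Chain of Thought

Polynomially many steps of chain of thought yield all of $\mathsf P/\mathrm{poly}$ (Li et al., 2024). Under standard conjectures, precision cannot replace them.

**Corollary 1 (Limits of One Forward Pass).** *The class in Theorem 1 contains $\mathsf{NC}^1$ and is contained in $\mathsf L/\mathrm{poly}$. It is unchanged by $O(\log n)$ steps of chain of thought. Consequently:*

1. *Transformers of constant depth, polynomial width and polynomial precision cannot decide directed connectivity unless $\mathsf{NL}\subseteq\mathsf L/\mathrm{poly}$. They cannot evaluate Boolean circuits unless $\mathsf P\subseteq\mathsf L/\mathrm{poly}$.*
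2. *Each of the two $\mathsf{TC}^0$ bounds left open by Li et al. holds if and only if $\mathrm{1LGGR}\in\mathsf{TC}^0$. Both therefore fail unless $\mathsf{TC}^0=\mathsf{NC}^1$.*

An unconditional refutation in part 2 would separate $\mathsf{TC}^0$ from $\mathsf L/\mathrm{poly}$.

### 4.2 Lossless Quantization

The collapse also holds for individual networks.

**Corollary 2 (Exponential Reduction of Precision).** *Consider a transformer with $L\ge1$ blocks, width $d$ and format $\mathbb F_{e,s}$, on inputs of length $n$. Put $Z=2ndL(s+e)$. There is a transformer with $O(L)$ blocks, width $Z^{O(1)}$, two exponent bits and $O(\log Z)$ significand bits that gives the same answer on every input. The implied constants are absolute.*

### 4.3 An Unconditional Separation from Monotone Formulas

One may ask whether rounding supplies anything beyond the evaluation of polynomial-size formulas. A rounded sum is nondecreasing in each summand, so it can be compared with monotone formulas. For these, the answer is yes.

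**Corollary 3 (One Sum Requires Superpolynomial Monotone Formulas).** *For infinitely many $n$, there is a sequence of $n$ summands in $\mathbb G_{p,3}$, with $p=O(\log n)$, with the following properties. Each summand is either a constant or $8X_i$, for its own Boolean variable $X_i$. The monotone function $X\mapsto\mathbf 1[\mathrm{sum}\ge8]$ requires monotone formulas of size $n^{\Omega(\log n)}$.*

If the same summands were added exactly, the function would be a threshold of $\sum_iX_i$. It would then have monotone formulas of polynomial size (Valiant, 1984).

## 5 Conclusion

With left-to-right rounding, the power of constant-depth, polynomial-width transformers is captured by one combinatorial problem. It is reached with logarithmically many bits and stays fixed up to polynomially many. Comparing these transformers with $\mathsf{TC}^0$, $\mathsf{NC}^1$ or $\mathsf L/\mathrm{poly}$ is therefore the same as making that comparison for layered grid reachability. We do not resolve those comparisons unconditionally.

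**Future Work.** Our results do not classify exactly one exponent bit, or ties-to-even at superlogarithmic precision. Other summation orders also require new arguments, as do hardware adders that combine several terms at once and can violate monotonicity (Mikaitis, 2024).

# Appendix

Appendix A deduces Theorem 1 from Theorem 2, which is proved independently in Appendix B. Appendix C proves the corollaries, and Appendix D lists the quoted results.

## A Proof of Theorem 1

### A.1 Composition Circuits

**Lemma 1 (Grids and Compositions).** *Composition circuits of constant depth and polynomial size recognize exactly $\mathsf{Grid}$.*

*Proof.* We replace each kind of gate by a constant-depth circuit that uses the other.

Consider a grid instance. Let $g_d(j)=j+1$ if $(d-j,j)$ is a vertex with an edge to $(d-j,j+1)$, and let $g_d(j)=j$ otherwise. Since $g_d(j)\le j+1\le g_d(j+1)$, this map is nondecreasing.

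Start from the second coordinate of the source, and use identity maps before the source's diagonal. One composition gate for each prefix then gives a position $j_d$ on every later diagonal $i+j=d$. The target is reachable exactly when it is one of the points $(d-j_d,j_d)$ and all earlier points, from the source on, are vertices with an outgoing edge. This is an $\mathsf{AC}^0$ test.

Conversely, let $f:[w]\to[w]$ be nondecreasing. Define the routes
$$
q_\tau(z)=\min\{z+\tau,\ f(z)+w\},\qquad 0\le\tau\le2w .
$$
The route of $z$ starts at $z$, ends at $f(z)+w$, and has increments in $\{0,1\}$.

Routes that meet never separate. Indeed, suppose that $z<z'$ and $q_\tau(z)=q_\tau(z')$. The common value is less than $z'+\tau$, so it equals $f(z')+w$. It is also at most $f(z)+w\le f(z')+w$. Thus both routes have reached their final value.

For $f=f_{\rho+1}$, draw step $\tau$ of each route at the vertex with second coordinate $\rho w+q_\tau(z)$ and coordinate sum $w+2\rho w+\tau$. Both coordinates are nonnegative, and the routes for consecutive maps join up. The resulting graph has side $O(mw)$ and out-degree at most one, and is computable in $\mathsf{AC}^0$. Testing which of the $w$ possible endpoints is reachable from the start of route $a$ evaluates the gate. ∎

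The next lemma restates the $\mathsf{NC}^1$-hardness result of Allender et al. (2009). We include a proof.

**Lemma 2 (Formulas).** *Every $\mathsf{NC}^1$ function has composition circuits of constant depth and polynomial size.*

*Proof.* Write an output bit as a formula of depth $h=O(\log n)$ with negations only at its leaves. Evaluate it in postorder, using a stack of at most $h+1$ bits. Read the stack as a binary integer $z$ whose least significant bit is the top.

Pushing a literal $\ell$ is the map $z\mapsto2z+\ell$. Applying a gate is the map
$$
z\mapsto2\lfloor z/4\rfloor+\mathbf 1[z\bmod4\ge\theta],
$$
with $\theta=1$ for OR and $\theta=3$ for AND. Capped at $2^{h+1}-1$, these are nondecreasing maps on a set of polynomial size. ∎

### A.2 From Circuits to Transformers

**Lemma 3 (Exact Emulation).** *A composition circuit with $n$ inputs, one output, depth $D\ge1$ and size $Z\ge\max(n,2)$ is computed by a transformer with $O(D)$ blocks, width $Z^{O(1)}$, $e=2$ and $s=O(\log Z)$.*

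*Proof.* Before each composition gate, insert the $\mathsf{AC}^0$ circuit of Theorem 2(2), with a separate gate for each $\xi_i$. Remove AND gates by De Morgan's law. Give every gate output its own residual coordinate, initially zero. Arrange that, for each composition gate, the coordinates of $\xi_1,\xi_2,\dots$ occur in this order.

Take $e=2$, so that $K=3$, $p=2s$ and $\eta=2^{-s-2}$. Choose $s=O(\log Z)$ such that $2^s$ exceeds four times the new circuit size. All integers of absolute value below $2^s$ are representable, and every composition gate satisfies $w\le2^{p-2}$. All attention matrices are zero, except $W_V$ and $W_O$ in the second block.

*Step 1: Gathering the input.* Let the embedding at position $i$ contain $x_i$ and the indicators $\mathbf 1[i=j]$ for $1\le j\le n$. The first feedforward layer computes
$$
\mathrm{ReLU}(x_i+\mathbf 1[i=j]-1)=x_i\mathbf 1[i=j].
$$
In the second block, every attention weight at position $n$ equals the rounding $\alpha$ of $1/n$. The format contains a power of two between $1/(2n)$ and $1/n$, so $\alpha\ge1/(2n)$.

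Let $W_V$ and $W_O$ copy the coordinates just computed into fresh ones. Each attention sum has at most one nonzero term, so position $n$ receives $\alpha x_1,\dots,\alpha x_n$ exactly. By monotonicity of rounding, the next feedforward layer evaluates $\mathrm{ReLU}(1-2n\cdot\alpha x_j)$ to $1-x_j$. All input bits are now available at position $n$.

*Step 2: Replacing the gates.* Each further block evaluates one level of the circuit at position $n$. A NOT gate is $\mathrm{ReLU}(1-b)$, and an OR gate is
$$
\mathrm{ReLU}\Big(\sum_i b_i\Big)-\mathrm{ReLU}\Big(\sum_i b_i-1\Big).
$$
These operations involve only small integers and are exact.

Consider a composition gate with value $z$. Take a row of $W_1$ that has weights $\eta\omega_i$ on the coordinates of the $\xi_i$, and zeros elsewhere. Zero summands do not change an accumulator, so by Theorem 2(2) this row evaluates to $u=8\eta z$. Since $2^{s-1}\cdot8\eta=1$, the output bits are
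$$
\mathbf 1[z\ge j]=2^{s-1}\mathrm{ReLU}\big(u-8\eta(j-1)\big)-2^{s-1}\mathrm{ReLU}(u-8\eta j).
$$
Every operation in this expression is exact.

Finally, use the logits $(1-b,b)$, where $b$ is the output of the circuit. ∎

### A.3 From Transformers to Circuits

**Lemma 4 (Scalar Operations).** *Comparison, ReLU, and correctly rounded multiplication, division and exponentiation in $\mathbb F_{e,s}$ have $\mathsf{NC}^1$ circuits of size polynomial in $N=s+e$.*

*Proof.* Comparison reduces to comparing normalized exponents and significands, and ReLU is a sign test.

Next, consider rounding $(A/B)2^E$, where $A,B>0$ and $E$ are integers of polynomial bit length. The bit lengths and one comparison give the integer part of its binary logarithm. This either shows that the number underflows or saturates, or gives the spacing $2^k$ of the format at its magnitude. In the latter case $|E-k|$ is polynomially bounded, and one integer division with remainder gives the result. By (Q1), this handles multiplication and division.

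For $\exp x$ there are three cases.

- If $|x|\ge2^{N+1}$, the result is zero or the largest representable number, according to the sign of $x$.
- If $|x|\le2^{-2N-3}$, then $|\exp x-1|\le2^{-2s-2}$, and $\exp x$ rounds to the same number as $1$.
- Otherwise, $x$ is a nonzero rational with $O(N)$ bits.

In the last case, note that each midpoint between consecutive nonnegative representable numbers has the form $m2^k$, where $m\ge1$ and $k$ are integers with $O(N)$ bits. Since $\exp x$ is irrational, $x-\log m-k\log2\ne0$. By (Q3), its absolute value is at least $2^{-N^{O(1)}}$. An approximation of $\exp x$ with sufficiently small relative error $2^{-N^{O(1)}}$ therefore lies on the same side of every midpoint as $\exp x$. Compute such an approximation by (Q4), and round it. ∎

**Lemma 5 (Simulation).** *A transformer with $L\ge1$ blocks, width $d$ and format $\mathbb F_{e,s}$ is computed, on inputs of length $n$, by a composition circuit of depth $O(L)$ and size polynomial in $n,d,L,s,e$.*

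*Proof.* Hardwire the parameters. The embedding, each block and the output layer consist of constantly many stages. Each stage applies table lookups, scalar operations or sums (1) in parallel. A single addition is a sum of length two. Apply Lemma 4 and Theorem 2(1), and then replace the $\mathsf{NC}^1$ subcircuits using Lemma 2. ∎

*Proof of Theorem 1.* Lemmas 1 and 3 give $\mathsf{Grid}\subseteq\mathsf T[\mathrm{poly},\log n,1]$, with $e=2$. Lemmas 1 and 5 give $\mathsf T[\mathrm{poly},\mathrm{poly},\mathrm{poly}]\subseteq\mathsf{Grid}$. The remaining inclusions hold by definition. ∎

**Remark 2 (Other Tie Rules).** If $s,e=O(\log n)$, the entire format has polynomial size. Scalar operations are then table lookups, and (1) is directly a composition gate for any fixed tie rule. The proofs of Lemma 3 and Theorem 2(2) do not use the tie rule.

## B Proof of Theorem 2

We prove part 2 in Section B.1 and part 1 in Sections B.2–B.5.

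### B.1 Emulating Monotone Maps by Rounding

Put $\beta=2^{p+2}$. Since $K\ge3$, the spacing of $\mathbb G_{p,K}$ is $4$ on $[\beta/2,\beta]$ and $8$ on $[\beta,2\beta-8]$. Represent an integer $z$ with $|z|\le w$ by the accumulator value $\beta+8z$, which lies in these intervals.

Adding a multiple of $8$ translates $z$ exactly, as long as $z$ stays in this range. Adding $\pm3$ moves the accumulator by $\pm4$ where the spacing is $4$, and is absorbed where the spacing is $8$. Hence
$$
(3,3)\ \text{ acts as }\ z\mapsto z+\mathbf 1[z<0],\qquad(-3,-3)\ \text{ acts as }\ z\mapsto z-\mathbf 1[z\le0].
$$
For $z,j\in[w]$, we obtain the following two maps.

| Map | Summands |
|---|---|
| $\delta_j(z)=z-\mathbf 1[z\ge j]$ | $-8j,\ \ 3,\ \ 3,\ \ 8(j-1)$ |
| $\sigma_j(z)=z+\mathbf 1[z\ge j]$ | $-8(j-1),\ \ -3,\ \ -3,\ \ 8j$ |

Multiplying all four summands of a row by one bit switches its map on or off.

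We now use the standard factorization of a nondecreasing map $f:[w]\to[w]$ into such maps (Mac Lane, 1998, Section VII.5). Let $z\in[w]$ be the initial value.

First, for $j=w-1,\dots,1$ in decreasing order, apply $\delta_j$ if $f(j)=f(j-1)$. When $j$ is processed, the current value is at least $j$ exactly when $z\ge j$. The result of this phase is therefore
$$
z-\#\{1\le j\le z:\ f(j)=f(j-1)\},
$$
which is the number of elements of $\operatorname{im}f$ below $f(z)$.

Second, for $j=0,\dots,w-1$ in increasing order, apply $\sigma_j$ if $j\notin\operatorname{im}f$. By induction, when such a $j<f(z)$ is processed, the current value is
$$
\#\{v\in\operatorname{im}f:\ v<f(z)\}+\#\{v\in[w]\setminus\operatorname{im}f:\ v<j\}\ \ge\ j,
$$
so it increases by one. Once all such $j$ have been processed, the value is $f(z)$. Larger $j$ have no effect. Between maps, the value always lies in $[w]$.

The switching conditions are computable in $\mathsf{AC}^0$ from the table of $f$. Begin the sum with $\beta$, followed by $8\cdot\mathbf 1[a\ge j]$ for $1\le j<w$. Append the switched summands for $f_1,\dots,f_m$, and end with $-\beta$. This proves part 2. ∎

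### B.2 Sums with Prescribed Rounding Positions

We first treat sums in which the position of each rounding is known in advance.

**Lemma 6.** *Given integers $u_1,\dots,u_n$ in binary and $k_1,\dots,k_n\ge0$ in unary, let $x_0=0$ and $x_t=\lfloor x_{t-1}+u_t\rfloor_{k_t}$. Then $x_n$ is computable in $\mathsf{NC}^1$.*

*Proof.* Let $N$ be the input length. Pad $n$ to a power of two using steps with $u_t=k_t=0$. Choose $P=N^{O(1)}$ with $2^{P-1}>\sum_t(|u_t|+2^{k_t})$. It suffices to compute modulo $2^P$, and each operation $\lfloor\cdot\rfloor_{k_t}$ is well defined on residues.

*Step 1: A composition rule.* Write $(a,k,b)$ for the map $x\mapsto\lfloor x+a\rfloor_k+b$. Consider $(a,k,b)$ followed by $(a',k',b')$, and put
$$
\kappa=\min(k,k'),\qquad c=\lfloor b+a'\rfloor_\kappa .
$$
The composite is
$$
(a,\ k,\ c+b')\ \text{ if }k\ge k',\qquad(a+c,\ k',\ b')\ \text{ if }k<k'. \tag{2}
$$
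The first case holds because $\lfloor x+a\rfloor_k$ is a multiple of $2^{k'}$. In the second case, the identity $\lfloor\lfloor\cdot\rfloor_k\rfloor_{k'}=\lfloor\cdot\rfloor_{k'}$ gives
$$
\big\lfloor\lfloor x+a\rfloor_k+b+a'\big\rfloor_{k'}=\big\lfloor\lfloor x+a\rfloor_k+c\big\rfloor_{k'}=\lfloor x+a+c\rfloor_{k'}.
$$

Apply (2) along a complete binary tree with leaves $(u_t,k_t,0)$. The middle entry at a node is the largest $k_t$ below it. Hence $\kappa$ and the applicable case of (2) are computable in $\mathsf{AC}^0$ at all nodes simultaneously.

*Step 2: Each bit affects few bits of its parent.* Store each of $a$ and $b$ as two $P$-bit words with the correct sum modulo $2^P$. We use carry-save addition (Wallace, 1964). One *compression* replaces three words by their bitwise parity and twice their bitwise majority, and so preserves their sum. At a node, proceed as follows.

1. Use two compressions to reduce the four words of $b$ and $a'$ to two words $X,Y$.
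2. Write $c$ as the sum of three words. Two are $X$ and $Y$ with their lowest $\kappa$ bits cleared. The third is $2^\kappa\gamma_\kappa$, where
$$
\gamma_0=0,\qquad\gamma_{j+1}=(X_j\wedge Y_j)\vee\big((X_j\vee Y_j)\wedge\gamma_j\big).
$$
3. Use three compressions to add these words to the two words of $b'$ or of $a$, as (2) requires. Copy the other pair.

Expanding these operations expresses each of the $4P$ bits at the node as a *local formula* in the bits of its children. This formula has length $O(P)$. For a given bit, it depends only on $\kappa$ and the case of (2), so it can be read from a table of polynomial size. At a leaf, a local formula is a single constant symbol.

Each $X_j$ and $Y_j$ occurs at most twice in the formula for $\gamma_\kappa$, and a compression moves information by at most one position. We obtain the following property, with an absolute constant $C$.

> $(*)$ A child bit at position $j$ occurs at most $C$ times in any local formula of its parent. It occurs only in the formulas for positions $j+\delta$ and $\kappa+\delta$, where $0\le\delta\le5$.

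*Step 3: The expanded formula is small and can be written in parallel.* Fix a bit $g_0$ at the root. Substitute local formulas recursively to obtain a formula $\Phi$ without variables.

A symbol of $\Phi$ is identified by a sequence $(g_0,\ell_0),\dots,(g_h,\ell_h)$. Here $\ell_i$ is a place in the local formula of the bit $g_i$. For $i<h$, that place holds the variable $g_{i+1}$, while $\ell_h$ holds a symbol that is not a variable. The symbols of $\Phi$ appear in the lexicographic order of $(\ell_0,\dots,\ell_h)$.

Encode such a sequence from the bottom up. The pair $(g_h,\ell_h)$ takes $O(\log N)$ bits. By $(*)$, each preceding pair takes $O(1)$ further bits, which specify:

- which of the four words contains $g_i$;
- whether its position is measured from the position of $g_{i+1}$ or from $\kappa$, and the offset $\delta$;
- which occurrence of $g_{i+1}$ is at place $\ell_i$.

Since $h\le\log_2n$, the whole code has $O(\log N)$ bits.

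Process all codes in parallel. A fixed code determines the tree nodes that it visits. It also expresses the position of every $g_i$ either as a constant or as a constant plus the value of $\kappa$ at one specified node. All the $g_i$ can therefore be computed at once. Table lookups then give all the $\ell_i$, the final symbol, and whether the code is valid.

Discard invalid codes and duplicate sequences, and sort the rest. By (Q1), this writes out $\Phi$ in $\mathsf{NC}^1$. Evaluate $\Phi$ by (Q2), using one circuit for each possible length.

Doing this for every root bit gives the triple $(a,k,b)$ at the root. Finally, $x_n\equiv\lfloor a\rfloor_k+b\pmod{2^P}$, and $|x_n|<2^{P-1}$. ∎

### B.3 A Short List Contains the Accumulator

In (1), the rounding positions depend on earlier rounding errors. We now show that polynomially many prescribed sequences of positions account for every value of the accumulator.

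Call the elements of
$$
\mathcal B=\{0,\pm\Omega\}\cup\{\pm2^{p+k}:\ 0\le k<K\}
$$
*boundaries*, and call the components of $\mathbb R\setminus\mathcal B$ *cells*. In the closure of a bounded cell, $\mathbb G_{p,K}$ consists of all multiples of a single power $2^k$. For an integer $x$ in that cell,
$$
\mathrm{fl}(x)=\lfloor x+\theta\rfloor_k,\qquad
\theta=\begin{cases}0,&k=0,\\2^{k-1}-1,&k\ge1,\ x>0,\\2^{k-1},&k\ge1,\ x<0.\end{cases} \tag{3}
$$
Denote these parameters by $k(x)$ and $\theta(x)$. Set both to zero when $x$ lies in no bounded cell.

Let $S_t=y_1+\dots+y_t$ be the exact partial sums, with $S_0=0$. For a time $t$ and an integer $v$, define the *trial run from $(t,v)$* by $v_t=v$ and
$$
v_i=\big\lfloor v_{i-1}+y_i+\theta(\hat x_i)\big\rfloor_{k(\hat x_i)},\qquad\hat x_i=v+S_i-S_t\qquad(i>t).
$$
A trial run takes its rounding positions from exact sums, so Lemma 6 applies to it. Finally, put
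$$
\mathcal A=\{B-S_u:\ B\in\mathcal B,\ 0\le u\le n\}.
$$

**Lemma 7 (Short Lists).** *For every $i$, there are $t\le i$ and $\alpha\in\mathcal A$ such that $r_i$ is the value at time $i$ of the trial run from $\big(t,\mathrm{fl}(\alpha+S_t)\big)$.*

*Proof.* Call $t$ a *restart* if $r_t=\mathrm{fl}(\alpha+S_t)$ for some $\alpha\in\mathcal A$. Time $0$ is a restart, with $\alpha=0$. Let $t$ be the last restart with $t\le i$. Write $\varepsilon_j=r_j-S_j$ for the accumulated error.

Fix $j$ with $t<j\le i$. We claim that the closed interval with endpoints $\varepsilon_{j-1}$ and $\varepsilon_j$ contains no point of $\mathcal A$. If it contained $\alpha$, then $\alpha+S_j$ would lie between
$$
\varepsilon_{j-1}+S_j=r_{j-1}+y_j\qquad\text{and}\qquad\varepsilon_j+S_j=r_j .
$$
Both endpoints round to $r_j$. Monotonicity would give $\mathrm{fl}(\alpha+S_j)=r_j$, making $j$ a later restart. This proves the claim.

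Consecutive intervals share an endpoint, so no point of $\mathcal A$ lies in the closed interval with endpoints $\varepsilon_t$ and $\varepsilon_{j-1}$. Translate this interval by $S_j$. Since $\mathcal B-S_j\subseteq\mathcal A$, the two numbers
$$
\hat x_j=r_t+S_j-S_t\qquad\text{and}\qquad r_{j-1}+y_j
$$
lie in the same cell. This cell is bounded, since otherwise $r_j=\pm\Omega$ and $\varepsilon_j\in\mathcal A$. By (3),
$$
r_j=\big\lfloor r_{j-1}+y_j+\theta(\hat x_j)\big\rfloor_{k(\hat x_j)} .
$$
The true accumulator thus follows the trial run from $(t,r_t)$ up to time $i$. ∎

### B.4 Shortening the Exponents

The lists in Lemma 7 have length polynomial in $n$ and $K$, but $K$ may be exponentially large. We reduce it by grouping nearby exponents, adapting Chiang (2025, Lemma 11).

**Lemma 8.** *With $\mathsf{NC}^1$ preprocessing and postprocessing, we may assume that $K\le(n+1)\Delta$, where $\Delta=2p+n+2$.*

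*Proof.* Write $y_i=m_i2^{E_i}$. Sort the set $\{0,K,E_1,\dots,E_n\}$, and split it into *clusters* at every gap of length at least $\Delta$. Shorten each such gap to exactly $\Delta$, keeping $0$ fixed. This lowers all exponents in a cluster $Q$ by a common amount $\lambda_Q$. We obtain a new instance with largest exponent $K'\le(n+1)\Delta$. Let $r_i'$ be its rounded partial sums.

We claim that for every $i$ there is a cluster $Q$ with
$$
r_i=2^{\lambda_Q}r_i',\qquad2^{\min Q}\mid r_i,\qquad|r_i|\le2^{\max Q+p+i}. \tag{4}
$$
On integers, $\mathrm{fl}$ rounds to $p$ significant bits and then clips to $[-\Omega,\Omega]$. The first operation commutes with multiplication by powers of two.

We argue by induction. The claim holds for $i=0$, and the step is immediate if $r_{i-1}=0$ or $y_i=0$. Two cases remain.

*The operands belong to the same cluster $Q$.* Their exact sum satisfies the divisibility and size conditions in (4), and rounding preserves both. If $K\notin Q$, the size bound shows that neither instance clips. If $K\in Q$, the clipping thresholds also differ by the factor $2^{\lambda_Q}$. In both situations $r_i=2^{\lambda_Q}r_i'$.

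*The operands belong to different clusters.* In both instances, the ratio of the smaller magnitude to the larger is at most $2^{p+n-\Delta}=2^{-p-2}$. The neighbors of a $p$-bit number $x\ne0$ are at distance at least $2^{-p}|x|$ from it. Both instances therefore return the operand from the higher cluster.

This proves (4). If $r_n'=0$, then $r_n=0$. Otherwise the magnitude of $r_n'$ identifies $Q$, because $\Delta>p+n$ makes the possible ranges disjoint. We then recover $r_n=2^{\lambda_Q}r_n'$ by adjusting the exponent. All these steps are in $\mathsf{NC}^1$ by (Q1). ∎

### B.5 Completing the Proof

By Lemma 8, assume that $K$ is polynomially bounded. All numbers below can then be written as binary integers of polynomial length.

By (Q1) and Lemma 6, we can compute in $\mathsf{NC}^1$ every value of every trial run in Lemma 7. For each time $i$, this gives a list of at most $(n+1)^2(2K+3)$ integers that contains $r_i$. Pad the lists by repetition to a common polynomial length $w$, and sort them:
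$$
c_{i,0}\le c_{i,1}\le\dots\le c_{i,w-1}.
$$
Define $f_i:[w]\to[w]$ by
$$
f_i(j)=\max\Big(\{0\}\cup\big\{l\in[w]:\ c_{i,l}\le\mathrm{fl}(c_{i-1,j}+y_i)\big\}\Big).
$$
The tables of these maps are computable in $\mathsf{NC}^1$. Each map is nondecreasing, because $\mathrm{fl}$ is nondecreasing and the lists are sorted.

If $c_{i-1,j}=r_{i-1}$, then $c_{i,f_i(j)}=r_i$, since $r_i$ occurs in the $i$-th list. Choose $a$ with $c_{0,a}=0$. Then
$$
r_n=c_{n,\,f_n\circ\dots\circ f_1(a)},
$$
which takes one composition gate and one lookup.

The same construction runs in logarithmic space. It consists of constantly many stages, each with polynomially long output. The stages generate local formulas, enumerate codes, perform the operations in (Q1) and (Q2), or follow an index in $[w]$. Each takes logarithmic space, and logarithmic-space functions are closed under composition. ∎

## C Proofs of the Applications

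*Proof of Corollary 1.* Lemmas 1 and 2 give $\mathsf{NC}^1\subseteq\mathsf{Grid}$. A $\mathrm{1LGGR}$ gate is evaluated in logarithmic space by following the path. A constant-depth circuit with such gates, supplied as advice, is evaluated by a recursion of constant depth. Hence $\mathsf{Grid}\subseteq\mathsf L/\mathrm{poly}$.

For chain of thought we use the enumeration argument of Li et al. There are polynomially many sequences of $O(\log n)$ generated tokens. By Lemma 5, we can check all steps of all sequences in parallel and select the unique consistent sequence. Any division by zero on another sequence may be assigned the value zero.

Part 1 follows from the completeness of the two problems for $\mathsf{NL}$ and $\mathsf P$. Part 2 follows because $\mathrm{1LGGR}\in\mathsf{Grid}$ and $\mathsf{TC}^0$ is closed under constant-depth substitution. ∎

*Proof of Corollary 2.* Apply Lemma 5 and then Lemma 3. ∎

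*Proof of Corollary 3.* The lower bound uses the rank method of Razborov (1990). The choice of matrix specializes the argument of de Rezende et al. (2020), which lifts reversible pebbling bounds through gadgets of high rank.

Fix $d\ge1$, and put $m=2^d$ and $w=m^2+1$.

*Step 1: The sum.* A state $z\in\{0,\dots,2w\}$ starts at $0$. There are stages $t=0,\dots,m$, each with rounds $\tau=0,\dots,2w-1$. In each round, for $q=2w-1,\dots,0$ in decreasing order, apply
$$
z\mapsto z+X_{t,\tau,q}\,\mathbf 1[z=q]. \tag{5}
$$
The decreasing order ensures that the state moves at most once per round. After each stage, apply $z\mapsto\max(z-w,0)$. Accept if the final state is at least $1$.

To realize (5), first double $z$, then add $X_{t,\tau,q}$, and then apply
$$
z'\mapsto\lfloor z'/2\rfloor+\mathbf 1[z'=2q+1].
$$
The first and last operations are fixed nondecreasing maps on $[4w+2]$, with doubling capped at $4w+1$. Section B.1 realizes them by constant summands. The middle operation is the single summand $8X_{t,\tau,q}$. Thus acceptance has the form $\mathbf 1[\mathrm{sum}\ge8]$, with $n=2^{\Theta(d)}$ summands and $p=O(d)$.

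*Step 2: Accepted and rejected inputs.* For $a,b\in[w]^m$, put $a_0=b_0=0$, $a_{m+1}=1$ and $b_{m+1}=0$. Define inputs $X^a$ and $Y^b$ by
$$
X^a_{t,\tau,q}=1\iff q=a_t+\tau<a_{t+1}+w,
$$
$$
Y^b_{t,\tau,q}=0\iff q=b_{t+1}+w\le b_t+\tau .
$$
On input $X^a$, the state after $\tau$ rounds of stage $t$ is $\min(a_t+\tau,\,a_{t+1}+w)$. On input $Y^b$, it is $\min(b_t+\tau,\,b_{t+1}+w)$. Hence $X^a$ is accepted and $Y^b$ is rejected.

Write $u_t=\mathbf 1[a_t>b_t]$. The definitions give
$$
X^a_{t,\tau,q}=1\ \text{ and }\ Y^b_{t,\tau,q}=0\quad\Longrightarrow\quad u_t=0\ \text{ and }\ u_{t+1}=1. \tag{6}
$$

*Step 3: A matrix of high rank.* Let $\mathcal R$ be the family of subsets of $\{1,\dots,m\}$ reachable in the game (Q6) with at most $d$ pebbles. Since $m=2^d$, no member contains $m$. Define the real matrix
$$
M(a,b)=\sum_{S\in\mathcal R}(-1)^{|S|}\prod_{t\in\{1,\dots,m\}\setminus S}u_t .
$$
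Let $U$ be the $w\times w$ matrix with entries $\mathbf 1[i>j]$, and let $J$ be the all-ones matrix. Up to sign, the term for $S$ is a tensor product of $|S|$ copies of $J$ and $m-|S|$ copies of $U$. It has rank $(w-1)^{m-|S|}$.

Let $D$ be the $(w-1)\times w$ matrix that takes consecutive differences. Then $DJ=0$, and $DU$ has rank $w-1$. Multiplication by $D^{\otimes m}$ removes every term except the one for $S=\emptyset$. Hence
$$
\operatorname{rank}M\ge\operatorname{rank}\big((DU)^{\otimes m}\big)=(w-1)^m.
$$

*Step 4: Its restrictions have low rank.* Restrict $M$ to the pairs $(a,b)$ that satisfy the hypothesis of (6) for one fixed variable. If $t=m$, then $u_m=0$ and every term vanishes.

Suppose that $t<m$. A term can survive only if $t\in S$ or $t=0$. For such $S$, toggling $t+1$ is a legal move unless $|S|=d$ and $t+1\notin S$. Since $u_{t+1}=1$, two terms related by this move cancel. Only terms with $|S|=d$ remain, and there are at most $m^d$ of them. The restriction therefore has rank at most $m^d(w-1)^{m-d}$.

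By (Q5), every monotone formula for the function has at least
$$
\Big(\frac{w-1}{m}\Big)^d=2^{d^2}=n^{\Omega(\log n)}
$$
leaves. ∎

## D Quoted Results

**(Q1) Integer arithmetic.** Comparison, iterated addition, multiplication and division with remainder of binary integers are in uniform $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ (see Hesse, Allender and Barrington, 2002). So is sorting, by comparing all pairs and counting.

**(Q2) Formula evaluation** (Buss, 1987). The value of a parenthesized Boolean formula over $\wedge,\vee,\neg,0,1$, given as a string, is computable in alternating logarithmic time. It is therefore computable in $\mathsf{NC}^1$ and in logarithmic space.

**(Q3) Linear forms in logarithms** (a special case of Baker, 1977, Theorem 1). There is an absolute constant $C$ with the following property. Let $\beta_0,\beta_1,\beta_2$ be rationals and $\alpha_1,\alpha_2$ positive integers, all of bit length at most $N$, where $N\ge2$. Then $\beta_0+\beta_1\log\alpha_1+\beta_2\log\alpha_2$ is zero or has absolute value at least $2^{-N^C}$.

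**(Q4) Approximate exponentials** (Chiang, 2025, Lemma 12(b)). For a dyadic rational $x$ with $O(N)$ bits, a floating-point approximation of $\exp x$ with relative error $2^{-P}$ is computable in $\mathsf{TC}^0$, for any prescribed $P=N^{O(1)}$.

**(Q5) The rank method** (Razborov, 1990). Let $f$ be a monotone Boolean function. Let $M$ be a matrix whose rows are labeled by accepted inputs and whose columns are labeled by rejected inputs. Let $M_i$ be its submatrix on the rows with $X_i=1$ and the columns with $X_i=0$. If $f$ has a monotone formula with $\ell$ leaves, then $\operatorname{rank}M\le\ell\cdot\max_i\operatorname{rank}M_i$.

**(Q6) Reversible pebbling of a path** (Chung, Diaconis and Graham, 2001). Start with no pebbles on the positive integers. A move places or removes a pebble at $t+1$, and is allowed if $t=0$ or $t$ carries a pebble. If at most $d$ pebbles are ever present at once, then no position beyond $2^d-1$ receives a pebble.

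## References

- E. Allender, D. A. M. Barrington, T. Chakraborty, S. Datta and S. Roy. Planar and grid graph reachability problems. *Theory of Computing Systems* 45, 2009.
- A. Baker. The theory of linear forms in logarithms. In *Transcendence Theory: Advances and Applications*, Academic Press, 1977.
- S. R. Buss. The Boolean formula value problem is in ALOGTIME. *STOC*, 1987.
- S. Chakrabarti, T. Pitassi and J. Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.
- D. Chiang. Transformers in DLOGTIME-uniform $\mathsf{TC}^0$. *TMLR*, 2025. arXiv:2409.13629.
- F. Chung, P. Diaconis and R. Graham. Combinatorics for the East model. *Advances in Applied Mathematics* 27, 2001.
- S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. *FOCS*, 2020.
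- M. T. Goodrich and A. Eldawy. Parallel algorithms for summing floating-point numbers. arXiv:1605.05436, 2016.
- W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS* 65, 2002.
- N. Kapre and A. DeHon. Optimistic parallelization of floating-point accumulation. *ARITH*, 2007.
- A. Kratsios, D. Zvigelsky and B. Hart. Quantifying the limits of AI reasoning: Systematic neural network representations of algorithms. arXiv:2508.18526, 2025.
- Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024. arXiv:2402.12875.
- S. Mac Lane. *Categories for the Working Mathematician*, second edition. Springer, 1998.
- W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL* 11, 2023.
- M. Mikaitis. Monotonicity of multi-term floating-point adders. *IEEE Transactions on Computers* 73, 2024.
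- S. Park, Y. Park and G. Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.
- A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10, 1990.
- L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms* 5, 1984.
- C. S. Wallace. A suggestion for a fast multiplier. *IEEE Transactions on Electronic Computers* EC-13, 1964.
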